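\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\done}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
{\large\textbf{Limits to Calibration in the\\ Generalized Log-Normal Chain-Ladder}}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{Summary}
We ask how well a quantile forecast of the reserve can be calibrated in the generalized log-normal chain-ladder of Kuang and Nielsen. The cells are independent, non-negative and infinitely divisible, with coefficient of variation $\omega$ and skewness at most $\gamma$. Let $\omega$ be small and $3\omega\le\gamma\le1$. Consider any forecast that falls within $K$ standard errors of the outcome at least half of the time. We show that its worst-case calibration error is at least $\gamma\Lambda$ times a positive constant depending only on $K$, where $\Lambda$ is an explicit function of the expected future payments. The bound holds for triangles of every size, even if each cell has the first three moments of a log-normal variable. We then fix a triangle with at least four rows and a level other than one half, and let $\gamma\to0$. A corrected $\mathsf t$ forecast attains the order $\gamma\Lambda$, with a constant that depends only on the level. Among forecasts that agree with the $\mathsf t$ forecast to first order, the minimax error is $(\gamma-\omega)\Gamma+\mathrm o(\gamma)$ for an explicit $\Gamma$.

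\section{Introduction}

An insurer that holds the forecast 99.5\% quantile of its outstanding liabilities expects this amount to be sufficient with probability 99.5\%. The forecast is computed from a single run-off triangle, so the actual probability will usually be different. We call the difference the calibration error. Gerrard and Tsanakas (2011) and Fr\"ohlich and Weng (2018) discuss its role in solvency calculations.

Kuang and Nielsen (2020) gave a forecast for which this error vanishes asymptotically. Building on Harnau and Nielsen (2018), they took the cells of the triangle to be non-negative and infinitely divisible, with a small common coefficient of variation and a small skewness. The log-normal distribution is covered, by a theorem of Thorin (1977), and so are many compound Poisson distributions. The studentized forecast error then has a $\mathsf t$ limit. No rate of convergence is given. In their simulations the forecast errors are visibly skew, which suggests looking for a better forecast through a bias correction, a skewness correction or a bootstrap.

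We determine how much can be gained in this way. The first result is a finite sample lower bound for all forecasts that are not excessively wide. When the coefficient of variation $\omega$ is small and the skewness $\gamma$ lies between $3\omega$ and 1, the worst-case error is at least of order $\gamma\Lambda$. The index $\Lambda$ measures how far the forecast risk is concentrated in a few cells. Telling the actuary the values of $\omega$ and $\gamma$ does not help. Nor need a larger triangle help: with a geometric run-off, the index of the total reserve stays bounded away from zero.

The remaining results use the asymptotics of Kuang and Nielsen, in which the triangle is fixed. They require four or more rows and exclude the median. We find the leading error term of the $\mathsf t$ forecast, uniformly over the model. It depends on the entire L\'evy measure of each cell. This leads to the exact minimax error among refinements of the $\mathsf t$ forecast, and it shows that the order $\gamma\Lambda$ is attained for every run-off pattern.

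The closest earlier work is Hall and Jing (1995). They introduced the minimax approach to coverage error, and showed that the normal approximation has the best order for the mean of an independent, identically distributed sample with three moments. Calonico, Cattaneo and Farrell (2022) carried this over to Wald intervals in local polynomial regression. Those results are rates for growing samples. In reserving the target is random, the distributions are infinitely divisible, and some parameters rest on one observation. We obtain the dependence on the individual design as well as an exact constant. Within reserving, Steinmetz and Jentsch (2024) and Engler and Lindskog (2024) give first order limit theory for Mack's method, and Van Oirbeek (2026) studies which dispersion parameters a triangle identifies. We know of no earlier lower bound on calibration in the generalized log-normal model.

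Several ideas in the proofs are classical. Hiding part of a mean in rare large values goes back to Bahadur and Savage (1956), and we combine it with Le Cam's two-point method. Leading terms that involve the whole distribution were developed by Hall (1982) and, for Student's statistic, by Hall and Wang (2004). That a curved boundary removes lattice effects was observed by Esseen (1945).

The model and the $\mathsf t$ forecast are recalled in \S\ref{s:review}. The results are stated in \S\ref{s:main} and illustrated in \S\ref{s:ill}, and \S\ref{s:conc} lists open questions. The proofs are collected in the Appendix.

\section{Review of the generalized log-normal model}
\label{s:review}

\subsection{Data}

Let $Y_c$ be the incremental payment in cell $c=(i,j)$, where $1\le i,j\le k$ and $k\ge2$. We observe the upper triangle $\cI=\{i+j\le k+1\}$. It has $n=k(k+1)/2$ cells, with $n_i=k+1-i$ cells in row $i$ and $n_j$ in column $j$. The target is $Y_\cA=\sum_{c\in\cA}Y_c$ for a non-empty subset $\cA$ of the lower triangle. Sums over $c$ with no stated range run over $\cI\cup\cA$.

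\subsection{Model}

A chain-ladder array is a positive array whose entries are products of a row factor and a column factor. Fix such an array $m$. It describes the run-off pattern near which forecasts are compared.

\begin{assumption}
\label{as:model}
\textbf{The class $\cP$.} For given $0<\omega\le\gamma$, the variables $Y_c$, $c\in\cI\cup\cA$, satisfy

\noindent $(i)$ they are independent, non-negative and infinitely divisible;

\noindent $(ii)$ $\E Y_c=\bar m_c$ for a chain-ladder array $\bar m$ with $|\log(\bar m_c/m_c)|\le\sqrt\omega$;

\noindent $(iii)$ $\mathsf{Var}(Y_c)=\omega^2\bar m_c^2$ and $\mathsf{skew}(Y_c)\le\gamma$.

\noindent The subclass in which every cell has skewness exactly $\gamma$ is denoted $\cP_=$.
\end{assumption}

This is a quantitative version of the assumptions of Kuang and Nielsen (2020), who require only that the skewness tends to zero and that the variance relation holds in the limit. The log-normal chain-ladder belongs to $\cP_=$ with $\gamma=3\omega+\omega^3$.

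The standardized cell $\varepsilon_c=(Y_c/\bar m_c-1)/\omega$ has characteristic function $\exp\int(e^{\mathrm iux}-1-\mathrm iux)\,\nu_c(dx)$, with a L\'evy measure $\nu_c$ on $(0,\infty)$ satisfying
\begin{equation}
\int x\,\nu_c(dx)\le\frac1\omega,\qquad \int x^2\,\nu_c(dx)=1,\qquad \int x^3\,\nu_c(dx)=\mathsf{skew}(Y_c).
\label{levy}
\end{equation}
The first inequality says that $Y_c$ has non-negative drift. By the Cauchy--Schwarz inequality the skewness is at least $\omega$, so the condition $\omega\le\gamma$ is no restriction.

\subsection{Distribution forecasting}

A forecast $Q$ is a measurable function of the upper triangle and, possibly, of independent simulation noise. It may depend on $m$, $\omega$ and $\gamma$. Its worst-case calibration error at level $\alpha\in(0,1)$ is
\[
\err(Q,\cP)=\sup_{\PP\in\cP}|\PP(Y_\cA\le Q)-\alpha|.
\]

To describe the $\mathsf t$ forecast, let $k\ge3$ and regress $y=(\log Y_c)_{c\in\cI}$ on row and column effects. Write $P_\perp y$ for the residuals and $Hy$ for the predictor on $\cA$. There are $q=(k-1)(k-2)/2$ residual degrees of freedom. Put
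\[
s^2=\|P_\perp y\|^2/q,\qquad \hat m_c=\exp\{(Hy)_c\},\qquad \Omega=I+HH',\qquad \sigma^2(m)=m_\cA'\Omega m_\cA,
\]
where $m_\cA=(m_c)_{c\in\cA}$. Let $t$ be the $\alpha$-quantile of the $\mathsf t_q$ distribution. For continuous real functions $a,b$ on $(0,\infty)^\cA$ define
\begin{equation}
Q_{a,b}=e^{s^2/2}\sum_{c\in\cA}\hat m_c+s\,\sigma(\hat m)\{t+\gamma a(\hat m)+s\,b(\hat m)\},
\label{Qab}
\end{equation}
with $Q_{a,b}=0$ if an observed cell is zero. The forecast of Kuang and Nielsen is $Q_{0,0}$, and its asymptotic standard error is $\omega\sigma$ with $\sigma=\sigma(m)$.

To first order, the forecast error is governed by the unit vector $w$ with blocks $w_\cA=m_\cA/\sigma$ and $w_\cI=-H'm_\cA/\sigma$. For $z\in\mathbb R^{\cI\cup\cA}$ let
\[
W(z)=w'z,\qquad S(z)=\|P_\perp z\|/\sqrt q,
\]
where $P_\perp$ and $H$ act on the $\cI$ block. If $Z$ is standard normal, then $W(Z)$ is standard normal and independent of $P_\perp Z$, so that $\PP\{W(Z)\le tS(Z)\}=\alpha$.

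\section{The attainable calibration error}
\label{s:main}

\subsection{A lower bound for all forecasts}

The expected future payments in a row or a column, per observed cell, are
\[
\rho_i=\frac1{n_i}\sum_{j:(i,j)\in\cA}m_{ij},\qquad \kappa_j=\frac1{n_j}\sum_{i:(i,j)\in\cA}m_{ij}.
\]
Define
\begin{equation}
M_r=\sum_{c\in\cA}m_c^r+\sum_{i=1}^kn_i\rho_i^r+\sum_{j=1}^kn_j\kappa_j^r,\qquad \Lambda=\frac{M_3}{M_2^{3/2}}.
\label{Lambda}
\end{equation}
Counted with multiplicity, $M_r$ is a sum of at most $2k^2$ powers. H\"older's inequality therefore gives $1/(\sqrt2k)\le\Lambda\le1$. The next lemma shows that, up to absolute constants, $\omega\sqrt{M_2}$ is the standard error and $\Lambda$ is the Lyapunov ratio $\sum_c|w_c|^3$.

\begin{lemma}
\label{l:weights}
For $r=2,3$ and all $k$, $\cA$ and $m$ we have $M_r/2\le\sigma^r\sum_c|w_c|^r\le9^rM_r$.
\end{lemma}

Some restriction on the forecasts is needed. Reporting $+\infty$ with probability $\alpha$, and $-\infty$ otherwise, gives perfect calibration. We ask only that the forecast is within a fixed number of standard errors of the outcome half of the time.

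\begin{theorem}
\label{t:lower}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $\cA$ and $m$ be arbitrary, and let $K\ge1$, $\omega\le1/(CK^2)$ and $3\omega\le\gamma\le1$. Suppose the forecast $Q$ satisfies
\begin{equation}
\PP\big(|Q-Y_\cA|\le K\omega\sqrt{M_2}\big)\ge1/2\qquad\text{for all }\PP\in\cP_=.
\label{width}
\end{equation}
Then, at every level $\alpha$,
\[
\err(Q,\cP)\ge\err(Q,\cP_=)\ge e^{-CK^2}\gamma\Lambda.
\]
\end{theorem}

With $\gamma=3\omega+\omega^3$, every cell in $\cP_=$ has the first three moments of a log-normal variable. Thus no correction based on three moments can remove the error of order $\gamma$. The proof rests on the following example. It gives two distributions with the same three moments that, outside a rare event, differ by a change of scale.

\begin{lemma}
\label{l:pair}
Let $\omega\le1/12$, $3\omega\le\gamma\le1$, $0<h\le1$ and $d=\gamma\omega h^2$. Let $G$ be gamma distributed with mean $1-d$ and variance $\omega^2(1-\gamma h/4)$. There are non-negative compound Poisson variables $J,J^*$, independent of $G$ and each with intensity at most $32\gamma h^3$, such that
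\[
U=G+J\qquad\text{and}\qquad U^*=(G+J^*)/(1+d)
\]
both have mean $1$, variance $\omega^2$ and skewness $\gamma$.
\end{lemma}

The change of scale is $\gamma h^2$ standard deviations, while the large claims that could reveal it have probability of order $\gamma h^3$. For small $h$ the change of scale dominates.

\subsection{The error of the $\mathsf t$ forecast}

From here on $k\ge4$, $\cA$, $m$ and $\alpha\ne1/2$ are fixed, and $\gamma\to0$ with $0<\omega\le\gamma$.

Let $e_c$ be the unit vector of cell $c$. An extra claim of $x$ standard deviations in that cell changes the limiting coverage to
\begin{equation}
g_c(x)=\PP\{W(Z+xe_c)\le tS(Z+xe_c)\}=\E\,\Phi\{tS(Z+xe_c)-w_cx\}.
\label{g}
\end{equation}
After compensating for the effect of such claims on the mean and the variance, the change per unit of skewness is
\[
D_c(x)=x^{-3}\{g_c(x)-g_c(0)-xg_c'(0)-x^2g_c''(0)/2\}.
\]
Since $g_c$ is a normal convolution of an indicator, it is smooth with bounded derivatives. Hence $D_c$ extends to $[0,\infty]$ with $D_c(0)=g_c'''(0)/6$ and $D_c(\infty)=0$, and it is jointly continuous in $x$ and $m_\cA$.

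A second effect comes from taking logarithms and transforming back. With $z^2$ denoting the coordinatewise square and $S=S(z)$, let
\begin{multline*}
B(z)=\frac12\sum_{c\in\cA}w_c\{(Hz)_c^2-(Hz^2)_c+S^2\}-\frac{t\,(P_\perp z)'P_\perp z^2}{2qS}\\
+tS\sum_{c\in\cA}w_c(\Omega w_\cA)_c(Hz)_c.
\end{multline*}
Let $\varphi$ be the standard normal density. With $S,W$ evaluated at $Z$, put
\[
\beta=\E\big[B\{Z+(tS-W)w\}\,\varphi(tS)\big],\qquad \varphi_r=\E\{S^r\varphi(tS)\}.
\]

\begin{theorem}
\label{t:expansion}
Fix $k\ge4$, $\cA$, $m$, $\alpha\ne1/2$ and continuous functions $a,b$. As $\gamma\to0$, uniformly over $0<\omega\le\gamma$ and $\PP\in\cP$,
\begin{multline*}
\PP(Y_\cA\le Q_{a,b})=\alpha+\omega\beta+\gamma a(m)\varphi_1+\omega b(m)\varphi_2\\
+\sum_c\int D_c(x)\,x^3\nu_c(dx)+\mathrm o(\gamma).
\end{multline*}
\end{theorem}

The theorem needs neither a fourth moment nor a density, and it covers lattice distributions. A formal Edgeworth expansion would have $D_c(0)$ in place of $D_c(x)$. That is correct when the skewness comes from claims that are small relative to the standard deviation, but not in general.

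\subsection{The best correction}

Call $Q$ a \emph{refinement} of the $\mathsf t$ forecast if $\sup_{\PP\in\cP}\PP(|Q-Q_{0,0}|>\delta\omega)\to0$ for every $\delta>0$. No functional form is imposed. Each $Q_{a,b}$ is a refinement. With extrema taken over $[0,\infty]$, let
\[
\Gamma=\frac12\sum_c(\max D_c-\min D_c),\qquad \bar D=\frac12\sum_c(\max D_c+\min D_c),
\]
and let $D^0=\sum_cD_c(0)$. These quantities and $\beta$ are continuous functions of $m_\cA$. So are
\[
a^*=-\bar D/\varphi_1,\qquad b^*=(\bar D-D^0-\beta)/\varphi_2,\qquad b^\circ=-(D^0+\beta)/\varphi_2.
\]

\begin{theorem}
\label{t:minimax}
Fix $k\ge4$, $\cA$, $m$ and $\alpha\ne1/2$, and let $\gamma\to0$ with $0<\omega\le\gamma$.

\noindent $(i)$ Every refinement $Q$ has $\err(Q,\cP)\ge(\gamma-\omega)\Gamma+\mathrm o(\gamma)$.

\noindent $(ii)$ Equality holds for $Q_{a^*,b^*}$. The forecast $Q_{0,b^\circ}$, which uses the data only, has error at most $2(\gamma-\omega)\Gamma+\mathrm o(\gamma)$. If $\omega=\mathrm o(\gamma)$, the latter bound also holds for $Q_{0,0}$.

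\noindent $(iii)$ We have $\Lambda/C_\alpha\le\Gamma\le C_\alpha\Lambda$, where $C_\alpha$ depends only on $\alpha$. For small $\gamma$, each refinement satisfies \eqref{width} with a $K$ that depends only on $\alpha$.
\end{theorem}

Theorems \ref{t:lower} and \ref{t:minimax} together show that, for $\gamma\ge3\omega$ and in this limit, $\gamma\Lambda$ is the minimax order among all forecasts of comparable width. The constants do not depend on the size of the triangle, the run-off pattern or the target.

The factor $\gamma-\omega$ comes from non-negativity. By \eqref{levy}, an amount $\omega$ of the skewness must be carried by small claims. Its effect is known and can be corrected. The rest can be carried by claims of any size.

\subsection{Cells with a common shape}

The least favourable distributions above vary from cell to cell. Let $\cP_0$ be the subclass of $\cP$ in which the ratios $Y_c/\bar m_c$ are identically distributed, and define refinements relative to $\cP_0$. Let $\Gamma_0$ be half the difference between the maximum and the minimum of $\sum_cD_c$.

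\begin{theorem}
\label{t:common}
In the setting of Theorem \ref{t:minimax}, every refinement has $\err(Q,\cP_0)\ge(\gamma-\omega)\Gamma_0+\mathrm o(\gamma)$, and some $Q_{a,b}$ gives equality. Moreover, $\Gamma_0>0$ if $\alpha>n/(n+|\cA|)$.
\end{theorem}

For the total reserve the last condition reads $\alpha>(k+1)/(2k)$, which holds at all levels above $5/8$.

\section{Illustration}
\label{s:ill}

\subsection{Large triangles}

Theorem \ref{t:lower} holds for every $k$, so \eqref{Lambda} shows how much a larger triangle can help.

Suppose first that $m_{ij}=1$. For the cash flow of the next calendar year, $M_r=k-1+2\sum_{\ell<k}\ell^{1-r}$, so that $\Lambda\sim k^{-1/2}$. For the total reserve, $M_r=k(k-1)/2+2\sum_{\ell<k}(k-\ell)^r\ell^{1-r}$, so that
\[
\Lambda\sim\frac{\pi^2}{3\,(2\log k)^{3/2}}.
\]
The number of observations is of order $k^2$, yet the lower bound decreases only logarithmically.

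Suppose next that the run-off is geometric, $m_{ij}=\lambda^j$ with $0<\lambda<1$, and consider the total reserve. The future row sums are at most $\lambda^{n_i+1}/(1-\lambda)$ and the future column sums are $(j-1)\lambda^j$. Hence $M_2$ is bounded in $k$, while $M_3\ge m_{k2}^3=\lambda^6$. The lower bound is then of order $\gamma$ however large the triangle is.

\subsection{The US casualty data}

The cell $(k,1)$ is alone in its row. Its residual is zero and its weight is $w_{k1}=-\rho_k/\sigma$. Comparing $D_{k1}(0)$ with $D_{k1}(\infty)=0$ gives
\[
\Gamma\ge\frac{|w_{k1}|^3}{12}\,|t^2\varphi_2-\varphi_0|
=\frac{|w_{k1}|^3}{12\sqrt{2\pi}}\Big(1+\frac{t^2}q\Big)^{-q/2}\Big|\frac{t^2}{1+t^2/q}-1\Big|.
\]
In \S4 of the arXiv version of Kuang and Nielsen (2020) we find $q=171$ and $s^2=0.169$. The total reserve is $1656586$, with a relative standard error of $0.16$, and the latest accident year contributes $575343$. These figures give $|w_{k1}|\approx0.8$, and at the 99.5\% level the bound is about $0.0066\,|w_{k1}|^3$. The fitted log-normal distribution has $\omega\approx0.43$ and $\gamma\approx1.37$. This one cell thus contributes about 0.3 percentage points or more to $(\gamma-\omega)\Gamma$, against a nominal shortfall probability of 0.5\%. The figure is only an indication, since a skewness of 1.37 is outside the range of the theorems.

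\section{Conclusion}
\label{s:conc}

For a fixed triangle, the $\mathsf t$ forecast already has the best order in the skewness that the generalized log-normal model allows, at least when $\gamma\ge3\omega$ and the level is not one half. An explicit correction also gives it the best dependence on the run-off pattern. A smaller order requires information about large claims beyond the first three moments of the aggregate payments.

Three questions remain. The upper bounds are proved for a fixed triangle, and we have not shown that their remainder terms are uniform in $k$. The exact constant is proved for refinements of the $\mathsf t$ forecast, whereas the constant in Theorem \ref{t:lower} is very small and we have not tried to optimize it. Finally, when the cells have a common shape and the triangle grows, the residuals carry information about that shape, and the minimax rate in that case is not settled here.

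\appendix
\section{Appendix: Proofs of Theorems}

Auxiliary symbols are local to each proof, and the constant $C$ may change from line to line.

\bigskip\noindent
\textbf{Proof of Lemma \ref{l:weights}.}
The future cells contribute $\sum_\cA m_c^r$ to $\sigma^r\sum_c|w_c|^r$, so we need only study $w_\cI$. For an array $y$ on $\cI$ with least squares fit $a_i+b_j$ we have
\begin{equation}
-\sigma w_\cI'y=\sum_{\cA}m_{ij}(a_i+b_j)=\sum_{\cI}(\rho_ia_i+\kappa_jb_j).
\label{dual}
\end{equation}
Taking $y$ to be the indicator of row $i$ shows that $-\sigma w$ has average $\rho_i$ over that row. Likewise it has average $\kappa_j$ over column $j$. By Jensen's inequality $\sum_\cI|\sigma w_c|^r$ is at least $\sum n_i\rho_i^r$ and at least $\sum n_j\kappa_j^r$. This gives the lower bound.

For the upper bound, normalize by $\sum n_ia_i=0$ and regard $a,b,\rho,\kappa$ as arrays on $\cI$. Row averaging $E_1$ and column averaging $E_2$ are contractions of $\ell^p(\cI)$, where $p=r/(r-1)$. The normal equations are $a=E_1(y-b)$ and $b=E_2(y-a)$, whence $a=E_1E_2a+E_1(y-E_2y)$. On arrays that are constant in each row, $E_1E_2$ is a Markov kernel with invariant law $\pi_i=n_i/n$. Its $(i,\ell)$ entry is
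\[
\frac1{n_i}\sum_{j\le\min(n_i,n_\ell)}\frac1{n_j}\ge\frac{\min(n_i,n_\ell)}{kn_i}\ge\frac{n_\ell}{k^2}\ge\frac{\pi_\ell}2.
\]
It is therefore the average of the kernel with all rows equal to $\pi$, which annihilates $a$, and another Markov kernel preserving $\pi$. Thus $\|E_1E_2a\|_p\le\|a\|_p/2$, so that $\|a\|_p\le4\|y\|_p$ and $\|b\|_p\le5\|y\|_p$. By \eqref{dual} and duality,
\[
\|\sigma w_\cI\|_r\le4\|\rho\|_r+5\|\kappa\|_r\le9(\|\rho\|_r^r+\|\kappa\|_r^r)^{1/r}.
\]
\done

\noindent
\textbf{Proof of Lemma \ref{l:pair}.}
Let $\pi$ be a finite measure on $(0,\infty)$ with moments $\mu_r$. Take as L\'evy measure the image of $\gamma h^3\pi$ under $y\mapsto\omega y/h$. The resulting compound Poisson variable has cumulants $\gamma h^{3-r}\omega^r\mu_r$. The third cumulant of $G$ is $2\omega^4(1-\gamma h/4)^2/(1-d)$. So for $J$ we need
\[
\mu_1=1,\qquad\mu_2=\frac14,\qquad\mu_3=1-\frac{2\omega}\gamma\,\frac{(1-\gamma h/4)^2}{1-d}.
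\]
Here $\mu_3\ge1/3$, since $d\le\gamma h/4$ and $\gamma\ge3\omega$. For $J^*$ we need $\mu_1=2$ and $\mu_2=1/4+\omega h(2+d)\le1/2$, while $\mu_3$ is increased by $(1+d)^3-1$.

In both cases $\mu_1\mu_3>\mu_2^2$. Put $\ell=\mu_2/\mu_1\ge1/8$ and $v=\mu_3/\mu_1-\ell^2>0$. The law $\pi_0$ on $\{\ell/2,\ell+2v/\ell\}$ with mean $\ell$ has variance $v$. Then $\pi(dy)=\mu_1y^{-1}\pi_0(dy)$ has the required moments, and its mass is at most $2\mu_1/\ell\le32$.
\done

\noindent
\textbf{Proof of Theorem \ref{t:lower}.}
Choose the monetary unit so that $M_2=1$. Then $\Lambda=M_3$, and $\rho_i$, $\kappa_j$ and $m_c$, $c\in\cA$, are at most one. Put
\[
L=4(K+1),\qquad\theta=\frac{e^{-60L^2}}{128L},\qquad\eta=\frac\theta{1664},\qquad\delta=\gamma\omega\eta^2.
\]
By taking $C$ large we may assume $\omega\le(2L+1)^{-2}$.

1. \emph{Two families of models.}
For $c=(i,j)$ let $v_c=\rho_i^2+\kappa_j^2+k^{-2}$. Define $d_c$ by $1+d_c=\exp(\delta v_c)$ on $\cI$ and $1+d_c=\exp(\delta m_c^2)$ on $\cA$, and define $h_c$ by $d_c=\gamma\omega h_c^2$. Then $h_c^2\le2\eta^2v_c$ on $\cI$ and $h_c^2\le2\eta^2m_c^2$ on $\cA$. Hence $0<h_c\le1$. Using $v_c^{3/2}\le\sqrt3(\rho_i^3+\kappa_j^3+k^{-3})$ we get
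\[
\sum_ch_c^3\le5\eta^3(\Lambda+1/k)\le13\eta^3\Lambda.
\]
Take $G_c,U_c,U_c^*$ from Lemma \ref{l:pair}, independently across cells. For $|u|\le L$ put $m_c(u)=m_c\exp\{\omega u(\rho_i+\kappa_j)\}$ and define $Y_c$ as follows:
\[
\begin{array}{lll}
 & c\in\cI & c\in\cA\\[2pt]
\PP_{u,0}:\quad & m_c(u)U_c & m_c(u)U_c^*\\[2pt]
\PP_{u,1}: & m_c(u)e^{\delta v_c}U_c^*\qquad & m_c(u)e^{\delta v_c}U_c.
\end{array}
\]
Both mean arrays are chain-ladder arrays, and their logarithms differ from $\log m$ by at most $2\omega L+3\delta\le\sqrt\omega$. So both laws belong to $\cP_=$.

2. \emph{Removing the large claims.}
Setting all compound Poisson variables to zero changes any probability under either law by at most $416\gamma\eta^3\Lambda$. After this change the two models have the same upper triangle $m_c(u)G_c$, and hence the same forecast $Q$. Their future cells are
\[
Y_c^0=m_c(u)G_c/(1+d_c),\qquad Y_c^1=Y_c^0\exp\{\delta(v_c+m_c^2)\}.
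\]
Let $p(u)$ be the probability that $Y_\cA^0\le Q<Y_\cA^1$. Then
\begin{equation}
\PP_{u,0}(Y_\cA\le Q)-\PP_{u,1}(Y_\cA\le Q)\ge p(u)-832\gamma\eta^3\Lambda.
\label{gap}
\end{equation}
We will bound the average of $p(u)$ from below.

3. \emph{A change of variables.}
On $\cI$ let $\lambda_c=\omega(\rho_i+\kappa_j)$ and $z_c=e^{u\lambda_c}G_c$. On $\cA$ let $\lambda_c=-\omega m_c$ and $z_c=e^{u\lambda_c}G_c/(1+d_c)$. The observations are $m_cz_c$, so $Q$ is a function of $z$ and the simulation noise that does not involve $u$. Further,
\[
Y_\cA^0=F(u,z)=\sum_\cA m_cz_c\exp(\omega u\ell_c),\qquad\ell_c=\rho_i+\kappa_j+m_c\le3.
\]
Let $\mathsf G_u$ be the joint law of $z$ and the noise. Under $\mathsf G_0$ the $z_c$ are independent gamma variables with means in $[1-2\omega,1]$, variances at most $\omega^2$ and shapes $\vartheta_c\le2/\omega^2$. In particular $\sum\vartheta_c\lambda_c^2\le4$. Let $V_c$ be $z_c$ divided by its mean under $\mathsf G_0$. Since $e^{-x}-1+x\le x^2$ for $|x|\le1$, we have for $|u|\le L$ that
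\begin{align*}
\log\frac{d\mathsf G_u}{d\mathsf G_0}&=-\sum_c\vartheta_c\{u\lambda_c+V_c(e^{-u\lambda_c}-1)\}\\
&\ge-L\Big|\sum_c\vartheta_c\lambda_c(V_c-1)\Big|-L^2\sum_c\vartheta_c\lambda_c^2V_c.
\end{align*}
As $V_c$ has variance $1/\vartheta_c$, the absolute value of the last line has $\mathsf G_0$-expectation at most $2L+4L^2\le6L^2$.

4. \emph{A good event.}
Let $\mathcal G$ be the event on which

$(a)$ $|Q-F(0,z)|\le K\omega$;

$(b)$ $d\mathsf G_u/d\mathsf G_0\ge e^{-60L^2}$ for all $|u|\le L$;

$(c)$ $\sum_\cA m_c\ell_cz_c$ and $\Lambda^{-1}\sum_\cA m_c(\rho_i^2+\kappa_j^2+m_c^2)z_c$ both lie in $[1/2,2]$.

\noindent
Under $\mathsf G_0$, condition $(a)$ has probability at least $0.45$, by \eqref{width} for $\PP_{0,0}$ and step 2. Condition $(b)$ fails with probability at most $0.1$, by Markov's inequality. By \eqref{Lambda}, both sums in $(c)$ are weighted averages of the $z_c$. So $(c)$ fails with probability at most $18\omega^2\le0.1$, by Chebyshev's inequality. Thus $\mathsf G_0(\mathcal G)\ge1/4$.

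5. \emph{Averaging over $u$.}
For $|u|\le L$ we have $\exp(\omega u\ell_c)\in[1/2,2]$. On $\mathcal G$ it follows that
\[
\omega/4\le\partial F/\partial u\le4\omega,\qquad Y_\cA^1-Y_\cA^0\ge\Delta,
\]
where $\Delta=\delta\Lambda/4\le\omega$. By $(a)$ and the choice of $L$ we get $F(-L,z)\le Q-\Delta$ and $F(L,z)\ge Q$. Hence the set of $u\in[-L,L]$ with $Q-\Delta<F(u,z)\le Q$ has length at least $\Delta/(4\omega)=\gamma\eta^2\Lambda/16$. For such $u$ we have $Y_\cA^0\le Q<Y_\cA^1$. Fubini's theorem and $(b)$ give
\[
\int_{-L}^Lp(u)\,du\ge e^{-60L^2}\gamma\eta^2\Lambda/64.
\]
So $p(u)\ge\theta\gamma\eta^2\Lambda$ for some $u$. For this $u$ the difference in \eqref{gap} is at least $\theta\eta^2\gamma\Lambda/2$. One of the two coverage probabilities is then at least $\theta\eta^2\gamma\Lambda/4$ away from $\alpha$, and $\theta\eta^2/4\ge e^{-CK^2}$ for an absolute $C$.
\done

The next proof uses Esseen's smoothing inequality, see Petrov (1975, Chapter V). Let $F$ be a distribution function. Let $G$ have bounded variation, a bounded derivative, and limits $0$ and $1$ at $-\infty$ and $\infty$. If $f,g$ are their Fourier--Stieltjes transforms, then for $T>0$
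\begin{equation}
\sup|F-G|\le C\int_{-T}^T\frac{|f(u)-g(u)|}{|u|}\,du+\frac{C\sup|G'|}T.
\label{esseen}
\end{equation}
We record some standard consequences.

\begin{lemma}
\label{l:id}
Let $X$ be infinitely divisible, possibly with a normal component, with mean $0$, variance $1$ and a L\'evy measure satisfying $\int|x|^3\nu(dx)\le\gamma$. Its characteristic function is $f(u)=\exp\{-u^2/2+\chi(u)\}$, where $\chi(u)=\int(e^{\mathrm iux}-1-\mathrm iux+u^2x^2/2)\,\nu(dx)$. With an absolute $C$:

\noindent$(i)$ $|f(u)-e^{-u^2/2}\{1+\chi(u)\}|\le\gamma^2u^6e^{-u^2/3}$ for $|u|\le1/\gamma$;

\noindent$(ii)$ $\sup_x|\PP(X\le x)-\Phi(x)|\le C\gamma$, so that any interval of length $\delta$ has probability at most $C(\delta+\gamma)$;

\noindent$(iii)$ $\int_{-T}^T|f(u)|\,du\le C(1+T\gamma)$ for $T>0$.
\end{lemma}

\noindent
\textbf{Proof of Lemma \ref{l:id}.}
For $|u|\le1/\gamma$ we have $|\chi(u)|\le\gamma|u|^3/6\le u^2/6$. Expanding $e^\chi$ gives $(i)$, and also $|f(u)-e^{-u^2/2}|\le\gamma|u|^3e^{-u^2/3}$. Then \eqref{esseen} with $T=1/\gamma$ gives $(ii)$. Next, $|f|$ is the characteristic function of a variable $X^\circ$ whose L\'evy measure is the average of $\nu$ and its reflection. So $(ii)$ applies to $X^\circ$. By Fej\'er's identity,
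\[
\int_{-T}^T|f(u)|\,du\le2\int\Big(1-\frac{|u|}{2T}\Big)_+|f(u)|\,du=4T\,\E\Big(\frac{\sin TX^\circ}{TX^\circ}\Big)^2.
\]
Splitting the line into intervals of length $1/T$ bounds the expectation by $C(1/T+\gamma)$.
\done

\noindent
\textbf{Proof of Theorem \ref{t:expansion}.}
Constants may now depend on the fixed quantities. It suffices to consider an arbitrary sequence of laws with $\gamma\to0$, and we may pass to subsequences. In particular we assume that $\omega/\gamma$ converges. By Lemma \ref{l:id}, $\varepsilon\to Z$ in distribution. We compute $w$, $B$ and $g_c$ at the true mean $\bar m$. As $\bar m\to m$, and as $\beta$, $a$, $b$ and $D_c$ are continuous, this changes the stated expansion by $\mathrm o(\gamma)$.

1. \emph{Stochastic expansion.}
Fix a cell $o\in\cA$. The event $Y_\cA\le Q_{a,b}$ can be written $\varepsilon_o\le h(\varepsilon)$, where $h$ does not involve $\varepsilon_o$. Let
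\[
h_0(z)=w_o^{-1}\Big\{tS(z)-\sum_{c\ne o}w_cz_c\Big\}.
\]
At $\varepsilon=z$ we have $y_c=\log\bar m_c+\log(1+\omega z_c)$. Uniformly on compact subsets of $\{S>0\}$, Taylor expansion gives
\begin{align*}
\hat m_c/\bar m_c&=1+\omega(Hz)_c+\omega^2\{(Hz)_c^2-(Hz^2)_c\}/2+\mathrm O(\omega^3),\\
s&=\omega S-\omega^2(P_\perp z)'P_\perp z^2/(2qS)+\mathrm O(\omega^3),\\
\sigma(\hat m)/\sigma(\bar m)&=1+\omega\sum_\cA w_c(\Omega w_\cA)_c(Hz)_c+\mathrm O(\omega^2).
\end{align*}
Inserting these in \eqref{Qab} gives, with the same uniformity,
\begin{equation}
w_o(h-h_0)=\omega B+\gamma a(m)S+\omega b(m)S^2+\mathrm o(\gamma).
\label{hexp}
\end{equation}
We also need a global bound. If $\omega\|z\|\le1/2$, then $\|\log(1+\omega z)-\omega z\|\le\omega^2\|z\|^2$ and $\hat m$ stays in a compact set. Since $S$ is Lipschitz, $|h-h_0|\le C(\omega\|z\|^2+\gamma\|z\|)$ for such $z$. For all other $z$ we have $1\le2\omega\|z\|$. Hence in all cases
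\begin{equation}
|\Phi(h)-\Phi(h_0)|\le C\gamma(1+\|z\|^2).
\label{dom}
\end{equation}

2. \emph{Absence of lattice effects.}
We show that for each fixed $N>1$
\begin{equation}
\sup_{1\le|v|\le N}|\E\exp\{\mathrm ivh(\varepsilon)/\gamma\}|\to0.
\label{weyl}
\end{equation}
It suffices to let $v$ vary along the sequence with $v\to v_0\ne0$. Let $f_{11}$ be the characteristic function of $\varepsilon_{11}$, and let $\tau=\gamma^{3/2}$. By infinite divisibility $\varepsilon=\varepsilon^*+\zeta e_{11}$, where $\zeta$ is independent of $\varepsilon^*$ and has characteristic function $f_{11}^\tau$. Then $\E\zeta^2=\tau=\mathrm o(\gamma)$ and $\varepsilon^*\to Z$ in distribution. On $\{S>0\}$ the function $h_0$ is smooth and $B$ is continuous. So \eqref{hexp} gives
\[
h(\varepsilon)=h(\varepsilon^*)+\zeta V+\mathrm o_\PP(\gamma),\qquad V=\partial_{11}h_0(\varepsilon^*),
\]
where $\partial_c$ is the derivative in coordinate $c$, and $V=0$ if $S(\varepsilon^*)=0$. Conditioning on $\varepsilon^*$, the modulus in \eqref{weyl} is at most
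\[
\E|f_{11}(vV/\gamma)|^\tau+\mathrm o(1)=\E\exp\{-\gamma^{-1/2}\psi_\gamma(vV)\}+\mathrm o(1).
\]
Here $\psi_\gamma(y)=\int x^{-2}(1-\cos xy)\,\pi_\gamma(dx)$, and $\pi_\gamma$ is the image of $x^2\nu_{11}(dx)$ under $x\mapsto x/\gamma$. By \eqref{levy}, $\pi_\gamma$ is a probability measure with mean at most one. Along a subsequence it converges weakly to a law $\pi$ on $[0,\infty)$. Then $\psi_\gamma$ converges locally uniformly to the corresponding $\psi$, with the integrand read as $y^2/2$ at $x=0$.

The zeros of $\psi$ are countable. Indeed, if $x_0>0$ is in the support of $\pi$, they are multiples of the period of $y\mapsto\cos x_0y$, and if there is no such $x_0$ then $\psi(y)=y^2/2$. Moreover, $V$ converges in distribution to
\[
w_o^{-1}\Big\{\frac{t\,(P_\perp e_{11})'P_\perp Z}{\sqrt q\,\|P_\perp Z\|}-w_{11}\Big\}.
\]
We have $P_\perp e_{11}\ne0$, since $e_{11}-e_{12}-e_{21}+e_{22}$ is orthogonal to the design. As $t\ne0$ and $q\ge2$, the limit has no atoms. Thus $\psi_\gamma(vV)$ converges in distribution to a strictly positive variable, and \eqref{weyl} follows.

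3. \emph{The cell $o$.}
Let $f$ and $\chi$ be as in Lemma \ref{l:id} for $\varepsilon_o$. The function
\[
F_1(y)=\Phi(y)+\int\{\Phi(y-x)-\Phi(y)+x\varphi(y)-x^2\varphi'(y)/2\}\,\nu_o(dx)
\]
has transform $f_1=e^{-u^2/2}(1+\chi)$. By Taylor's formula, the supremum, the derivative and the total variation of $F_1-\Phi$ are all $\mathrm O(\gamma)$. Apply \eqref{esseen} with $T=N/\gamma$ to the functions $\PP(\varepsilon_o-h\le y)$ and $\E F_1(y+h)$. Their transforms differ by $(f-f_1)\,\E e^{-\mathrm iuh}$. The range $|u|\le1/\gamma$ contributes $\mathrm O(\gamma^2)$ by Lemma \ref{l:id}$(i)$. The range $1/\gamma\le|u|\le N/\gamma$ contributes $\mathrm o(\gamma)$ by \eqref{weyl}, Lemma \ref{l:id}$(iii)$ and $\int|f_1|\le C$. The last term of \eqref{esseen} is at most $C\gamma/N$, and $N$ is arbitrary. So $\PP(\varepsilon_o\le h)=\E F_1(h)+\mathrm o(\gamma)$.

The functions $(F_1-\Phi)/\gamma$ are uniformly bounded and Lipschitz. Hence $h(\varepsilon)$ can be replaced by $h_0(Z)$ in $\E(F_1-\Phi)(h)$, at a cost of $\mathrm o(\gamma)$. Since $g_o(x)=\E\Phi\{h_0(Z)-x\}$, we obtain
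\begin{equation}
\PP(Y_\cA\le Q_{a,b})=\E\Phi\{h(\varepsilon)\}+\int D_o(x)\,x^3\nu_o(dx)+\mathrm o(\gamma).
\label{part1}
\end{equation}

4. \emph{The non-linear terms.}
The variables $\|\varepsilon\|^2$ converge in distribution to $\|Z\|^2$ and have the same mean, so they are uniformly integrable. By \eqref{hexp} and \eqref{dom}, the difference $\E\Phi\{h(\varepsilon)\}-\E\Phi\{h_0(\varepsilon)\}$ therefore equals
\[
w_o^{-1}\E\big[\varphi(h_0)\{\omega B+\gamma a(m)S+\omega b(m)S^2\}\big]+\mathrm o(\gamma),
\]
with all functions evaluated at $Z$. For $R=B,S,S^2$ we have
\[
w_o^{-1}\E\{\varphi(h_0)R(Z)\}=\E\big[R\{Z+(tS-W)w\}\,\varphi(tS)\big].
\]
Indeed, both sides are the derivative at $y=0$ of $\E\{R(Z)1_{(W\le tS+y)}\}$. The left side is found by conditioning on the coordinates other than $Z_o$, and the right side by conditioning on $Z-Ww$. Thus
\begin{equation}
\E\Phi\{h(\varepsilon)\}=\E\Phi\{h_0(\varepsilon)\}+\omega\beta+\gamma a(m)\varphi_1+\omega b(m)\varphi_2+\mathrm o(\gamma).
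\label{part2}
\end{equation}

5. \emph{The other cells.}
We use a continuous form of Lindeberg's replacement method. Let $X(\theta)$ be the L\'evy process with $X(1)$ distributed as $\varepsilon$, independent of $Z$. Put $\varepsilon^\theta=X(\theta)+\sqrt{1-\theta}\,Z$ for $0\le\theta\le1$. Its coordinates are independent and satisfy the conditions of Lemma \ref{l:id}. Let $\Psi$ be the function $\Phi(h_0)$ with $S$ replaced by $S_\gamma=(S^2+\gamma^2)^{1/2}$. Direct differentiation gives
\begin{equation}
|\partial_cS_\gamma|\le q^{-1/2},\qquad|\partial_c^2S_\gamma|\le q^{-1}S_\gamma^{-1},\qquad|\partial_c^3S_\gamma|\le3q^{-3/2}S_\gamma^{-2}.
\label{Sder}
\end{equation}
Hence $|\partial_c^3\Psi|\le C(1+S_\gamma^{-2})$. Also $|\Psi-\Phi(h_0)|\le C\gamma^2/S_\gamma\le C\gamma$.

As $q\ge3$, the matrix $P_\perp$ has three linearly independent columns. Given the other coordinates, the event $S(\varepsilon^\theta+ye_c)\le\delta$ confines the three corresponding coordinates to a cube of side $C\delta$. Lemma \ref{l:id}$(ii)$ and $S_\gamma\ge\gamma$ then give
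\[
\PP\{S_\gamma(\varepsilon^\theta+ye_c)\le\delta\}\le C\delta^3\qquad\text{for all }\delta,\theta,y.
\]
So the variables $S_\gamma^{-2}(\varepsilon^\theta+ye_c)$ are uniformly integrable. In particular, replacing $\Phi(h_0)$ by $\Psi$ changes the expectations at $\varepsilon$ and at $Z$ by $\mathrm O(\gamma^2)$.

The generator of the L\'evy process and Taylor's formula give
\[
\frac d{d\theta}\E\Psi(\varepsilon^\theta)=\sum_{c\ne o}\int x^3\nu_c(dx)\int_0^1\frac{(1-v)^2}2\,\E\,\partial_c^3\Psi(\varepsilon^\theta+vxe_c)\,dv.
\]
Multiply $\partial_c^3\Psi$ by a Lipschitz cut-off that is zero for $S\le\delta$ and one for $S\ge2\delta$. For fixed $\delta$, the product and all its translates are uniformly bounded and Lipschitz. The expectation of the remainder is uniformly small for small $\delta$, by uniform integrability. Since $\varepsilon^\theta\to Z$ in distribution uniformly in $\theta$, we get, uniformly in $\theta$ and $y$,
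\begin{align*}
\E\,\partial_c^3\Psi(\varepsilon^\theta+ye_c)&=\E\,\partial_c^3\Psi(Z+ye_c)+\mathrm o(1)\\
&=\E\{(Z_c^3-3Z_c)\Psi(Z+ye_c)\}+\mathrm o(1)=g_c'''(y)+\mathrm o(1).
\end{align*}
The last step uses $g_c(y)=\E\Phi\{h_0(Z+ye_c)\}$ for $c\ne o$. Integrating over $\theta$ gives
\[
\E\Phi\{h_0(\varepsilon)\}=\alpha+\sum_{c\ne o}\int D_c(x)\,x^3\nu_c(dx)+\mathrm o(\gamma).
\]
Combine this with \eqref{part1} and \eqref{part2}.
\done

\noindent
\textbf{Proof of Theorem \ref{t:minimax}.}
By \eqref{hexp}, along any sequence of laws in $\cP$,
\begin{equation}
(Q_{0,0}-Y_\cA)/(\omega\sigma)\overset{\mathsf D}\to tS(Z)-W(Z),
\label{first}
\end{equation}
and the limit has a continuous distribution.

\emph{Part $(i)$.}
Passing to a subsequence, assume that $\omega/\gamma$ converges. If the limit is one there is nothing to prove. Otherwise fix $\theta\in(0,1)$ so small that $\tau=\gamma-(1+2\theta)\omega$ is eventually positive. For a fixed positive vector $x=(x_c)$ let $\PP_x$ be the law of
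\[
Y_c=m_c(\omega^2N_c+G_c+\omega x_cJ_c).
\]
All variables are independent. The variables $N_c$ and $J_c$ are Poisson with means $(1-\theta)/\omega^2$ and $\tau/x_c^3$, and $G_c$ is gamma with mean $\theta-\omega\tau/x_c^2$ and variance $\omega^2(\theta-\tau/x_c)$. Then $Y_c$ has mean $m_c$ and variance $\omega^2m_c^2$. The three components contribute $(1-\theta)\omega$, $2\theta\omega+\mathrm o(\omega)$ and $\tau$ to the skewness. So $\PP_x\in\cP$ for small $\gamma$. The first two contributions to the measure $x^3\nu_c(dx)$ concentrate at zero, and the third is a point mass at $x_c$. For two vectors $x,\tilde x$, Theorem \ref{t:expansion} gives
\begin{equation}
\PP_x(Y_\cA\le Q_{0,0})-\PP_{\tilde x}(Y_\cA\le Q_{0,0})=\tau\sum_c\{D_c(x_c)-D_c(\tilde x_c)\}+\mathrm o(\gamma).
\label{diff}
\end{equation}

We show that \eqref{diff} also holds for any refinement $Q$. Let $\Delta=1_{(Y_\cA\le Q)}-1_{(Y_\cA\le Q_{0,0})}$. By \eqref{first}, $\E_x|\Delta|\to0$. Let $\PP_x^0$ be the conditional law given $J=0$, and $\PP_x^c$ the conditional law given $J=e_c$. As $J=0$ has probability $1-\mathrm O(\gamma)$, we have $\E_x^0|\Delta|\to0$. The law $\PP_x^c$ arises from $\PP_x^0$ by shifting $(G_c-\theta)/\omega$ by $x_c$. By Stirling's formula and Scheff\'e's lemma, the densities before and after the shift converge in $L^1$ to those of $\mathsf N(0,\theta)$ and $\mathsf N(x_c,\theta)$. So $\PP_x^c$ is contiguous to $\PP_x^0$, and $\E_x^c|\Delta|\to0$. The remaining values of $J$ have probability $\mathrm O(\gamma^2)$. Therefore
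\[
\E_x\Delta=\E_x^0\Delta+\mathrm o(\gamma),
\]
and likewise for $\tilde x$.

The laws $\PP_x^0$ and $\PP_{\tilde x}^0$ differ only in the gamma variables. Their log means differ by $\mathrm O(\omega\gamma)$ and their log shapes by $\mathrm O(\gamma)$. In these coordinates, the Fisher information of a gamma law with shape $\vartheta$ is diagonal, with entries $\vartheta$ and $\vartheta^2\sum_{\ell\ge0}(\vartheta+\ell)^{-2}-\vartheta\le1$. Here $\vartheta=\mathrm O(\omega^{-2})$. The Hellinger distance is bounded by the length of a connecting path in the information metric, so it is $\mathrm O(\gamma)$. By the Cauchy--Schwarz inequality,
\[
|\E_x^0\Delta-\E_{\tilde x}^0\Delta|\le C\gamma\,(\E_x^0\Delta^2+\E_{\tilde x}^0\Delta^2)^{1/2}=\mathrm o(\gamma).
\]
Thus \eqref{diff} holds for $Q$, and $\err(Q,\cP)$ is at least half its right side. The supremum of the sum in \eqref{diff} over $x,\tilde x$ is $2\Gamma$. Letting $\theta\to0$ proves $(i)$.

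\emph{Part $(ii)$.}
By \eqref{levy} and the Cauchy--Schwarz inequality,
\[
\int_{(0,\sqrt\gamma]}x^3\nu_c(dx)\ge\omega\Big\{\int_{(0,\sqrt\gamma]}x^2\nu_c(dx)\Big\}^2\ge\omega(1-\sqrt\gamma)^2.
\]
Add an atom at infinity to $x^3\nu_c(dx)$ to make its mass equal to $\gamma$. This does not change the integral of $D_c$. The resulting measure is the sum of a measure of mass $\omega(1-\sqrt\gamma)^2$ on $(0,\sqrt\gamma]$ and a measure of mass $\gamma-\omega+\mathrm o(\gamma)$. Hence, uniformly over $\cP$,
\begin{equation}
\Big|\sum_c\int D_c(x)\,x^3\nu_c(dx)-\omega D^0-(\gamma-\omega)\bar D\Big|\le(\gamma-\omega)\Gamma+\mathrm o(\gamma).
\label{range}
\end{equation}
Now apply Theorem \ref{t:expansion}. For $a^*,b^*$ we have $\omega\beta+\gamma a^*\varphi_1+\omega b^*\varphi_2=-\omega D^0-(\gamma-\omega)\bar D$, which gives the first claim. The others follow in the same way, because $D_c(\infty)=0$ implies $|\bar D|\le\Gamma$.

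\emph{Part $(iii)$.}
The $\mathsf t_q$ distribution has variance at most 3, so $|t|\le t_\alpha$, where $t_\alpha^2=3/\min(\alpha,1-\alpha)$. Further, $qS^2(Z+xe_c)$ is non-central $\chi^2_q$, so $\E S^{-2}(Z+xe_c)\le q/(q-2)\le3$. Differentiate the last expression in \eqref{g} three times with $S_\gamma$ in place of $S$, use \eqref{Sder}, and let $\gamma\to0$. This gives
\[
\sup_x|D_c(x)|\le C_\alpha(|w_c|^3+q^{-3/2}).
\]
There are at most $k^2$ cells, and $k^2q^{-3/2}\le C/k\le C\Lambda$. By Lemma \ref{l:weights}, $\sum|w_c|^3\le C\Lambda$. So $\Gamma\le C_\alpha\Lambda$.

By Markov's inequality, $|tS-W|\le3(1+t_\alpha)$ with probability at least $2/3$. Also $\sigma\le9\sqrt{M_2}$. Hence, by \eqref{first}, every refinement satisfies \eqref{width} for small $\gamma$ with $K=27(1+t_\alpha)$. Finally, take $\omega=\gamma^2$ and apply Theorem \ref{t:lower} and part $(ii)$ to $Q_{a^*,b^*}$. Letting $\gamma\to0$ gives $\Gamma\ge e^{-CK^2}\Lambda$.
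\done

\noindent
\textbf{Proof of Theorem \ref{t:common}.}
The law $\PP_x$ of the previous proof belongs to $\cP_0$ when all $x_c$ are equal. This gives the lower bound. In $\cP_0$ all $\nu_c$ coincide, so \eqref{range} holds with $\Gamma_0$ in place of $\Gamma$ and the mid-range of $\sum_cD_c$ in place of $\bar D$. The same substitution in $a^*,b^*$ gives equality.

The set $\{W\le tS\}$ is invariant under adding a constant to all coordinates, because $\sum_cw_c=0$. Hence $\sum_cg_c'(0)=0$. The set is also a cone, so its indicator at $Z$ is independent of $\|Z\|$. Hence $\sum_cg_c''(0)=\E\{1_{(W\le tS)}\sum_c(Z_c^2-1)\}=0$. It follows that
\[
x^3\sum_cD_c(x)=\sum_c\{g_c(x)-\alpha\}.
\]
As $x\to\infty$ we have $g_c(x)\to0$ for $c\in\cA$. So the upper limit of the right side is at most $n-\alpha(n+|\cA|)$. If this is negative, then $\sum_cD_c$ is not identically zero. Since it vanishes at infinity, $\Gamma_0>0$.
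\done

\section{References}
\begin{description}
\setlength\itemsep{-3pt}
\setlength\labelsep{0pt}
\item Bahadur, R.R.\ and Savage, L.J.\ (1956) The nonexistence of certain statistical procedures in nonparametric problems. \textit{Annals of Mathematical Statistics} 27, 1115--1122.
\item Calonico, S., Cattaneo, M.D.\ and Farrell, M.H.\ (2022) Coverage error optimal confidence intervals for local polynomial regression. \textit{Bernoulli} 28, 2998--3022.
\item Engler, N.\ and Lindskog, F.\ (2024) Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. \textit{ASTIN Bulletin} 54, 310--326.
\item Esseen, C.-G.\ (1945) Fourier analysis of distribution functions. \textit{Acta Mathematica} 77, 1--125.
\item Fr\"ohlich, A.\ and Weng, A.\ (2018) Parameter uncertainty and reserve risk under Solvency II. \textit{Insurance: Mathematics and Economics} 81, 130--141.
\item Gerrard, R.\ and Tsanakas, A.\ (2011) Failure probability under parameter uncertainty. \textit{Risk Analysis} 31, 727--744.
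\item Hall, P.\ (1982) \textit{Rates of Convergence in the Central Limit Theorem}. Boston: Pitman.
\item Hall, P.\ and Jing, B.-Y.\ (1995) Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \textit{Annals of Statistics} 23, 363--375.
\item Hall, P.\ and Wang, Q.\ (2004) Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. \textit{Annals of Probability} 32, 1419--1437.
\item Harnau, J.\ and Nielsen, B.\ (2018) Over-dispersed age-period-cohort models. \textit{Journal of the American Statistical Association} 113, 1722--1732.
\item Kuang, D.\ and Nielsen, B.\ (2020) Generalized log-normal chain-ladder. \textit{Scandinavian Actuarial Journal} 2020, 553--576. arXiv:1806.05939.
\item Petrov, V.V.\ (1975) \textit{Sums of Independent Random Variables}. Berlin: Springer.
\item Steinmetz, J.\ and Jentsch, C.\ (2024) Bootstrap consistency for the Mack bootstrap. \textit{Insurance: Mathematics and Economics} 115, 83--121.
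\item Thorin, O.\ (1977) On the infinite divisibility of the lognormal distribution. \textit{Scandinavian Actuarial Journal} 1977, 121--148.
\item Van Oirbeek, R.\ (2026) What paid triangles identify about reserve uncertainty: information boundaries in loss reserving. arXiv:2610.41087.
\end{description}

\end{document}
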